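# Convergence to the Truth and Its Computational Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelly and Glymour (1989) constructed a class of structures on which some learner converges to the whole truth at once (*EA*), although no effective learner converges to it even sentence by sentence (*AE*). We show that this happens with purely universal hypotheses and no restriction on the structures. We identify exactly the vocabularies in which it happens, and we measure the gap. When background knowledge is recursively axiomatized, the halting problem is the least oracle adequate for all solvable *AE* problems, and it is needed even for some that are *EA* solvable. Every solvable *EA* problem has a hyperarithmetic learner, and no fixed level of the hyperarithmetic hierarchy suffices. Above the halting problem, we characterize the sets of oracles that *EA* solve an unrestricted problem. The three questions that Kelly and Glymour raised about unrestricted problems are answered along the way.

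## 1. Introduction: Convergent Realism and Effective Inquiry

> We shall not go any further into the nature of this oracle apart from saying that it cannot be a machine. (Turing 1939)

The convergent realist hopes that inquiry will eventually settle each question. Suppose that some method fulfills this hope. Must there be one that a machine could follow?

Theorem 1 of Kelly and Glymour (1989) says no, but its proof uses a class of possible worlds made for the purpose. So does the later example of Bazhenov and San Mauro (2021), a pair of recursive structures that can be told apart in the limit, but not effectively. For axiomatized classes of worlds there is a strong result in the other direction. Osherson, Stob and Weinstein (1991) built a machine that, given background axioms and one sentence, decides the sentence in the limit whenever any learner can. One might conclude that machines are at a disadvantage only when background knowledge cannot be written down.

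We show that this conclusion fails for whole theories, even with no background knowledge at all. Each hypothesis in our examples can be decided in the limit by waiting for a counterinstance. Yet assembling these verdicts into theories can require the halting problem for *AE* convergence, and any prescribed iterate $\mathbf 0^{(\alpha)}$ of it, with $\alpha$ a recursive ordinal, for *EA* convergence. Both bounds are best possible.

Several tools are borrowed. Fast-growing functions were connected with learning from oracles by Adleman and Blum (1991). The coding of computations by colored grids is standard, and our boundary between vocabularies is Gurevich's boundary for the satisfiability of universal sentences (see Börger, Grädel and Gurevich 1997). The closest precedent for Propositions 3 and 6 is Rossegger, Slaman and Steifer (2024). For learning equivalence relations on Polish spaces, they obtain hyperarithmetic learners from Louveau's theorem and prove that learnability is $\Pi^1_1$-complete. We use Louveau's theorem as they do.

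## 2. Convergence with an Oracle

The setting is Kelly and Glymour's. A *vocabulary* $V$ is finite and may include identity. It has at least one predicate, counting identity. Predicates and function symbols have positive arity, and constants are also allowed. A *language* $L$ is a recursive set of $V$-sentences. We write $\mathrm{Th}_L(R)$ for the members of $L$ true in $R$, and $\mathrm{Cn}_L(\Phi)$ for those entailed by $\Phi$.

An *environment* $e$ for a countable structure $R$ lists exactly the atomic and negated atomic formulas that hold under some assignment of the variables onto $R$. Its initial segment of length $n$ is $e_n$. A finite segment $\sigma$ *settles* a quantifier-free formula if it supplies a truth value for each atom in it. A *counterinstance* to a universal formula is an instance, with variables put for the quantified variables, that is settled as false. A universal sentence is false in $R$ iff a counterinstance eventually appears in $e$.

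A *learner* $f$ assigns an index $i$ to each finite sequence $\sigma$ of atomic and negated atomic formulas. Its conjecture, written $f(\sigma)$, is $W_i\cap L$, where $W_i$ is the $i$th recursively enumerable (r.e.) set. The learner is *$A$-effective* if the index is a total $A$-recursive function of $\sigma$.

DEFINITION 1. Learner $f$ *EA solves* $\langle K,L\rangle$ iff for each $R\in K$ and each environment $e$ for $R$, we have $\mathrm{Cn}_L(f(e_n))=\mathrm{Th}_L(R)$ for almost all $n$. It *AE solves* $\langle K,L\rangle$ iff for each such $R,e$ and each $s\in L$, for almost all $n$, $f(e_n)\models s$ just in case $R\models s$.

"Almost all" means all but finitely many. The problems solved by $A$-effective learners form the classes $[EA]^A$ and $[AE]^A$. For recursive $A$ these are $[EAe]$ and $[AEe]$. Their unions over all $A$ are $[EA]$ and $[AE]$. We write $\mathrm{Mod}(\Gamma)$ for the countable models of $\Gamma$. The *unrestricted problem* $U(L)$ is $\langle\mathrm{Mod}(\emptyset),L\rangle$.

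DEFINITION 2. A vocabulary is *wild* if it contains one of the following, and *tame* otherwise:

1. a function symbol and a non-logical predicate of arity at least two;
2. a function symbol of arity at least two;
3. identity and two function symbols.

DEFINITION 3. A *tree* is a nonempty set of finite sequences of natural numbers, closed under initial segments. A function $D$ *bounds* the tree $T$ iff each infinite path $g$ through $T$ has $g(k)\le D(k)$ for almost all $k$. An oracle bounds $T$ iff it computes such a function.

## 3. A Sharper Comparison of the Criteria

THEOREM 1. *Let $V$ be wild, and let $S\subseteq T$ be recursive trees. One can effectively find a language $L$ of universal $V$-sentences such that, for every oracle $A$:*

1. *$U(L)\in[EA]^A$ iff $A$ bounds $T$;*
2. *$U(L)\in[AE]^A$ iff $A$ bounds $S$ or $A\ge_T\mathbf 0'$.*

In the proof, the world spells out numbers as runs of zeros. Each hypothesis says that the spelling stops at a certain point. A learner must accept that hypothesis after waiting long enough, so it can be misled by any path that grows faster than its patience. This defeats an *EA* learner.

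An *AE* learner can afford infinitely many mistakes, provided they concern different sentences. We therefore plant traps: hypotheses that entail the whole language because a certain computation halts. A learner that cannot solve the halting problem can be led into a trap above every node.

*Proof.* First we draw a colored grid in $V$.

LEMMA a. *For each $N\ge1$ there are a tuple $p$ of variables, tuples of terms $Xp$ and $Yp$ of the same length, quantifier-free formulas $C_1(p),\dots,C_N(p)$, and a universal sentence $\gamma$ with the following properties. The maps $X,Y$ commute in every model of $\gamma$. For each coloring $\chi:\omega^2\to\mathcal P(\{1,\dots,N\})$ there is a model of $\gamma$, uniformly recursive in $\chi$, containing distinct tuples $p_{m,n}$ such that:*

- *$Xp_{m,n}=p_{m+1,n}$ and $Yp_{m,n}=p_{m,n+1}$;*
- *$C_j(p_{m,n})$ holds iff $j\in\chi(m,n)$;*
- *any other tuple satisfies no $C_j$ and is not sent by $X$ to any $p_{m,n}$.*

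We may lower arities by repeating arguments, and interpret unused symbols trivially. So four cases suffice.

*A unary function $F$ and a binary predicate $E$.* Take two copies of $\omega$, writing $n'$ for elements of the second, and let $F$ be successor on each. Put $r=N+1$. Let $E$ consist of the pairs $(rm,rm)$ and the pairs $(rm+j,n')$ with $j\in\chi(m,n)$. Set
$$X(x,y)=(F^rx,y),\qquad Y(x,y)=(x,Fy),\qquad C_j(x,y)\equiv E(x,x)\wedge E(F^jx,y).$$
Take $p_{m,n}=(rm,n')$, and let $\gamma$ be valid.

*A binary function $\circ$ and a unary predicate $P$.* Add elements $\top,\bot$ to the preceding structure. Put $x\circ x=Fx$ for old $x$, and $x\circ y=\top$ when $x\ne y$ and $E(x,y)$. All other products are $\bot$. Let $P$ hold just of $\top$ and the elements $rm+1$. Then $P(x\circ y)$ defines $E$, and $x\circ x$ extends $F$, so the preceding formulas can be used.

*Identity and unary functions $F,G$.* The domain is the disjoint union of $\omega^2$, $\omega^2\times\{0,\dots,N+2\}$ and $\{*\}$. For $a=(m,n)$ put
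$$F(a)=(a,0),\qquad G(a,j)=(a,j+1)\ \text{ for } j<N+2,$$
$$F(a,j)=a\ \text{ for } j\in\chi(a),\qquad F(a,N+1)=(m+1,n),\qquad F(a,N+2)=(m,n+1).$$
All other values are $*$. For $j\ge1$, the term $\tau_j(x)=FG^jFx$ has value $*$ whenever $x\notin\omega^2$. Also, $*$ is the only fixed point of $F$. Take $X=\tau_{N+1}$, $Y=\tau_{N+2}$ and $p_{m,n}=(m,n)$. Let $C_j(x)$ be $F\tau_j(x)\ne\tau_j(x)$, and let $\gamma$ be $\forall x\,(XYx=YXx)$.

*Identity and a binary function $\circ$.* In the preceding structure put $x\circ x=Fx$, and $x\circ y=Gx$ for $y\ne x$. Then $Gx=x\circ(x\circ x)$ for all $x$, including $*$, so both functions are given by terms. Q.E.D.

THE STRUCTURES. Fix an r.e. set $B$ of degree $\mathbf 0'$ with $0\notin B$. Take a non-halting Turing machine with a one-way tape that enumerates $B$. Let $\Delta(m,n)$ be the letter in cell $m$ at time $n$, with the state recorded in the scanned cell. We arrange that:

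- an end marker $\#$ fills column 0 and occurs nowhere else;
- row 0 consists of $\#$, a start letter $\uparrow$, and then blanks $\square$;
- $\Delta(m+1,n+1)=\delta(\Delta(m,n),\Delta(m+1,n),\Delta(m+2,n))$ for a finite table $\delta$;
- the word $[1^i]$ occurs in some row iff $i\in B$.

Apply Lemma a with one color $C_a$ for each letter $a$, and three further colors $O,I,Q$. Let $\theta$ conjoin $\gamma$ with the universal closures of
$$O(p)\to C_\#(p)\wedge C_\uparrow(Xp)\wedge I(X^2p),$$
$$I(p)\to C_\square(p)\wedge I(Xp),\qquad C_\#(p)\to C_\#(Yp),$$
$$C_a(p)\wedge C_b(Xp)\wedge C_c(X^2p)\to C_{\delta(a,b,c)}(XYp).$$
Call a tuple satisfying $O$ an *origin*. By induction on $n$, each origin $p$ in a model of $\theta$ satisfies
$$C_{\Delta(m,n)}(X^mY^np)\quad\text{for all }m,n.\tag{$*$}$$
The *trace* of $p$ is the binary sequence of truth values of $Q(p),Q(Xp),Q(X^2p),\dots$.

For $Z\in2^\omega$, color each $(m,n)$ with $\Delta(m,n)$. Add $O$ at $(0,0)$, add $I$ at $(m,0)$ for $m\ge2$, and add $Q$ at $(m,0)$ when $Z(m)=1$. Lemma a yields a model $M_Z$ of $\theta$ with exactly one origin, whose trace is $Z$.

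Listing the diagram of $M_Z$ in a fixed order gives an environment $e[Z]$, computed by one oracle program that is total on $2^\omega$. By compactness, there is a recursive $\mu$ such that $e[Z]_n$ depends only on the first $\mu(n)$ bits of $Z$.

THE LANGUAGE. Code a finite or infinite sequence $t$ of numbers by
$$w(t)=0^{t(0)}1\,0^{t(1)}1\cdots.$$
For finite $t$ put $Z_t=w(t)0^\omega$. Distinct $t$ give distinct $Z_t$. Writing $\ell$ for the length of $w(t)$, define
$$a_t\equiv\forall p\,\forall q\,\Big(O(p)\to\neg Q(X^\ell q)\wedge\bigwedge_{k<\ell}\pm Q(X^kp)\Big),$$
where the $k$th sign is positive iff the $k$th bit of $w(t)$ is 1. This sentence implies that every origin has trace $Z_t$. By Lemma a, it is true in $M_{Z_t}$.

Let $\pi_i(q)$ say that $q,Xq,\dots,X^{i+1}q$ bear the letters of $[1^i]$, and put
$$u_i\equiv\forall p\,\forall q\,\neg(O(p)\wedge\pi_i(q)).$$

Let $T^*$ consist of the sequences $(i_0,m_0,\dots,i_{k-1},m_{k-1})$ with $(m_0,\dots,m_{k-1})\in T$ and $i_j\le m_j$ for all $j<k$, together with all their one-term extensions. Define $S^*\subseteq T^*$ likewise. If $D$ bounds $T$, then $n\mapsto D(\lfloor n/2\rfloor)$ bounds $T^*$, and similarly for $S$.

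For $t\in T^*$ of odd length, with last entry $i$, let $b_t$ be a universal prenex form of
$$\theta\wedge a_t\wedge u_i\quad\text{if }t\in S^*,\qquad\qquad\theta\wedge a_t\quad\text{otherwise.}$$
Let $L$ consist of these sentences. It is recursive, since $b_t$ is longer than $w(t)$. Call such a $t$ a *trap* if $t\in S^*$ and $i\in B$.

LEMMA b.

1. *If $\theta$ fails in $R$, then $\mathrm{Th}_L(R)=\emptyset$. If $\theta$ holds and there is no origin, then $\mathrm{Th}_L(R)=L$.*
2. *If $R\models b_t$ and $p$ is an origin of $R$, then $p$ has trace $Z_t$ and $t$ is not a trap.*
3. *If $t$ is a trap, then $b_t$ entails every member of $L$.*
4. *If $t$ is not a trap, then $\mathrm{Th}_L(M_{Z_t})=\{b_t\}$, so $b_t$ entails no other member of $L$.*

Part 1 is immediate. Part 2 follows from the definition of $a_t$ and from $(*)$, which falsifies $u_i$ when $i\in B$. Part 3 follows from parts 1 and 2. Part 4 follows from part 2, because $u_i$ holds in every $M_Z$ when $i\notin B$. Q.E.D.

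LEMMA c. *The conditions in the theorem are sufficient.*

Consider the following learner, with a TEST to be specified.

> **Procedure LEARN($\sigma$).**
>
> If $\sigma$ contains a counterinstance to $\theta$, conjecture $\emptyset$.
>
> Otherwise, if no tuple of variables has been settled to be an origin, conjecture $L$.
>
> Otherwise, take the first tuple so settled. Find the longest initial segment of its trace, of length at most $|\sigma|$, that $\sigma$ settles. Write this segment as $w(t)0^j$. Conjecture $\{b_t\}$ if $t\in T^*$ has odd length, $\sigma$ contains no counterinstance to $b_t$, and TEST$(t,j)$ holds. If not, conjecture $\emptyset$.

We use three tests:

- (i) $j>D(|t|)$, where $D\le_TA$ bounds $T^*$;
- (ii) $t\notin S^*$ or $j>D(|t|)$, where $D\le_TA$ bounds $S^*$;
- (iii) $t$ is not a trap, where $A\ge_T\mathbf 0'$.

Each makes the learner $A$-effective. If $\theta$ fails or there is no origin, the conjecture is eventually $\mathrm{Th}_L(R)$, by Lemma b. So suppose that $\theta$ holds and an origin has been selected.

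If its trace has finitely many ones, then $t$ stabilizes and $j$ tends to infinity. No member of $L$ other than $b_t$ can be true. If $b_t$ is defined and true, each test is eventually always passed. If it is undefined or false, the learner eventually conjectures $\emptyset$. Either way, the conjecture is eventually $\mathrm{Th}_L(R)$.

Otherwise the trace is $w(g)$ for an infinite $g$, and $\mathrm{Th}_L(R)=\emptyset$. The learner's $t$ is $g|k$, where $k$ tends to infinity and $j\le g(k)$.

Under test (i), either $g$ leaves $T^*$ or $g(k)\le D(k)$ for almost all $k$. So almost all conjectures are empty, and the learner *EA* converges.

Under test (ii), the same argument with $S^*$ shows that traps are conjectured only finitely often. Under test (iii), they are never conjectured. By Lemma b(4), each late conjecture therefore entails at most the one sentence $b_{g|k}$ of $L$. Since $k$ tends to infinity, the learner *AE* converges. Q.E.D.

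LEMMA d. *The conditions in the theorem are necessary.*

Let $f$ be $A$-effective. We treat two cases together.

- In the first, $f$ *EA* solves $U(L)$. Put $T_0=T$.
- In the second, $f$ *AE* solves $U(L)$ and $A\not\ge_T\mathbf 0'$. Put $T_0=S$.

We must show that $A$ bounds $T_0$.

For each $t\in T_0^*$ of even length, we can find, recursively in $A$, numbers $i(t)$ and $n(t)\ge|t|$ such that the sequence $t^+=t^\frown i(t)$ satisfies
$$f\big(e[Z_{t^+}]_{n(t)}\big)\models b_{t^+},\tag{$**$}$$
and, in the second case, is a trap. To see this, consider the $A$-r.e. set
$$J_t=\{i:\ f(e[Z_{t^\frown i}]_n)\models b_{t^\frown i}\text{ for some }n\ge|t|\}.$$
By Lemma b(4) and the success of $f$, it includes the complement of $B$. So it is nonempty, which handles the first case. In the second case it must also meet $B$. Otherwise it would equal the complement of $B$, and $A$ would compute $B$. In either case a dovetailed search finds the required numbers.

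Put $d(t)=\max\{i(t),\mu(n(t))\}$. Given a path $g$ through $T_0$, let $t_0$ be empty and define
$$t_{k+1}=\begin{cases}t_k{}^\frown(i(t_k),g(k))&\text{if }g(k)\ge d(t_k),\\ t_k{}^\frown(0,g(k))&\text{otherwise.}\end{cases}$$
Each $t_k$ lies in $T_0^*$. Let $Z$ be the code of their union. It has infinitely many ones, so $\mathrm{Th}_L(M_Z)=\emptyset$.

Whenever $g(k)\ge d(t_k)$, the sequence $Z$ begins with $w(t_k^+)0^{g(k)}$. It therefore agrees with $Z_{t_k^+}$ on the first $\mu(n(t_k))$ bits. By $(**)$, the conjecture of $f$ on $e[Z]$ at time $n(t_k)\ge2k$ entails $b_{t_k^+}$.

This cannot happen for infinitely many $k$. In the first case, infinitely many conjectures would be false. In the second, Lemma b(3) shows that each member of $L$, though false, would be entailed infinitely often. Hence $g(k)<d(t_k)$ for almost all $k$.

It remains to remove the dependence on $g$. Let $D_c(-1)=c$. Let $D_c(k)$ be the maximum of $D_c(k-1)$ and the finitely many values $d(t)$, where $t\in T_0^*$ has length $2k$ and entries at most $D_c(k-1)$. These functions are uniformly $A$-recursive.

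Choose $c$ above the finitely many values $g(k)$ with $g(k)\ge d(t_k)$. By induction, the entries of $t_k$ are at most $D_c(k-1)$, and $g(k)\le D_c(k)$. So $D(k)=\max_{c\le k}D_c(k)$ bounds $T_0$. This proves the lemma and the theorem. Q.E.D.

Call a Turing degree a *singleton degree* if it contains the unique path of some recursive tree. Every set that is the unique solution of a $\Pi^0_2$ condition has singleton degree (Jockusch and McLaughlin 1969). This covers $\mathbf 0^{(\alpha)}$ for each recursive ordinal $\alpha$ (Sacks 1990, ch. II). It also covers every degree below $\mathbf 0'$, since the limit of a recursive approximation is the only set that agrees with the approximation infinitely often at each argument.

COROLLARY 1. *Let $V$ be wild, let $\mathbf a\le\mathbf 0'$, and let $\mathbf b\ge\mathbf a$ be a singleton degree. There is a language $L$ of universal $V$-sentences such that, for every $A$,*
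$$U(L)\in[AE]^A\iff A\ge_T\mathbf a,\qquad\quad U(L)\in[EA]^A\iff A\ge_T\mathbf b.$$
*In particular, some unrestricted problem lies in $[EA]-[AEe]$, and every learner that AE solves it computes the halting problem.*

*Proof.* If a recursive tree has a unique path $g$, then $A$ bounds it iff $g\le_TA$. For a bound can be changed finitely so that it exceeds $g$ everywhere. Then $g$ is the unique path of an $A$-recursively bounded subtree, and König's lemma shows that $A$ computes it. The converse is trivial.

Take such trees for $\mathbf a$ and $\mathbf b$. Let $S$ be the first, placed above the node $(0)$. Obtain $T$ by also placing the second above $(1)$, and apply Theorem 1. For the last assertion take $\mathbf a=\mathbf b=\mathbf 0'$. Q.E.D.

## 4. The Range of Axiomatized Problems

The remaining results show that Theorem 1 is sharp and draw out its consequences. In this summary, $\Gamma$ is any r.e. theory.

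| | POSITIVE RESULTS |
|---|---|
| Prop. 1 | Over $\mathrm{Mod}(\Gamma)$, the oracle $\mathbf 0'$ suffices for every solvable *AE* problem. |
| Prop. 2 | In tame vocabularies, solvable unrestricted *AE* problems need no oracle. |
| Prop. 3 | Over $\mathrm{Mod}(\Gamma)$, every solvable *EA* problem has a hyperarithmetic learner. |
| Prop. 4 | Above $\mathbf 0'$, each solvable unrestricted *EA* problem amounts to bounding a recursive tree. |

| | NEGATIVE RESULTS |
|---|---|
| Prop. 5 | In wild vocabularies, *AE* learning the universal truths requires $\mathbf 0'$. |
| Prop. 6 | Membership of $U(L)$ in $[EA]$, $[EAe]$ or $[AEe]$ is $\Pi^1_1$-complete. |
| Prop. 7 | Effective solvability of $U(L)$ does not make satisfiability in $L$ decidable. |

### 4.1. Positive Results

PROPOSITION 1. *If $\Gamma$ is r.e. and $\langle\mathrm{Mod}(\Gamma),L\rangle\in[AE]$, then this problem is in $[AE]^{\mathbf 0'}$.*

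The proof combines two known devices. The first is the following lemma, essentially due to Osherson, Stob and Weinstein (1991), which rests on the locking argument of Blum and Blum (1975). The second is the learner in Kelly and Glymour's Proposition 8.

LEMMA e. *Under these hypotheses, each $s\in L$ and its negation are equivalent modulo $\Gamma$ to $\exists^*\forall^*$ sentences, which can be found effectively. There is a total recursive $v$ such that $v(e_n,s)$ converges to the truth value of $s$ on every environment for a model of $\Gamma$.*

*Proof.* Let $f$ solve the problem, and fix $s\in L$ and $R\in\mathrm{Mod}(\Gamma)$. There are a finite assignment $h$ in $R$ and a sequence $\sigma$ satisfied by it with this property: $f$ is right about $s$ on every extension of $\sigma$ that is satisfied by an extension of $h$. Otherwise we could alternate between extending to an error and extending to cover the next variable, element and atom. That would produce an environment for $R$ with infinitely many errors about $s$.

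Let $\bar x$ be the domain of $h$, and let $\Phi(\bar x)$ be the set of universal formulas that $h$ satisfies. Suppose that $h'$ satisfies $\Phi$ in $R'\in\mathrm{Mod}(\Gamma)$. Extend $h'$ onto $R'$, and take a corresponding environment beginning with $\sigma$. Every existential formula true of $h'$ is true of $h$. So every initial segment of this environment is satisfied in $R$ by an extension of $h$. Thus $f$ converges to the verdict correct for $R$, and $R'$ agrees with $R$ about $s$.

By compactness and Löwenheim–Skolem, there is $\varphi\in\Phi$ such that $\Gamma\cup\{\exists\bar x\,\varphi\}$ decides $s$ as $R$ does. A second use of compactness makes each of $s,\neg s$ equivalent modulo $\Gamma$ to a finite disjunction of such sentences. Hence proof search finds equivalents $\exists\bar x\forall\bar y\,\varphi_1$ of $s$ and $\exists\bar x\forall\bar y\,\varphi_0$ of $\neg s$.

List the pairs $(j,\bar z)$, where $j\in\{0,1\}$ and $\bar z$ is a tuple of variables of the appropriate length. Among the first $|\sigma|$ pairs, find the first for which $\forall\bar y\,\varphi_j(\bar z,\bar y)$ has no counterinstance in $\sigma$. Let $v(\sigma,s)$ be its $j$, or 0 if there is none. The search stabilizes on the first pair whose formula is true. Q.E.D.

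*Proof of Proposition 1.* List $L$ as $s_0,s_1,\dots$. On input $\sigma$, find the greatest $k\le|\sigma|$ such that
$$\{s_i:i<k,\ v(\sigma,s_i)=1\}$$
entails no $s_i$ with $i<k$ and $v(\sigma,s_i)=0$. Conjecture the displayed set.

Once $|\sigma|>m$ and $v$ is correct on $s_0,\dots,s_m$, the value $m+1$ qualifies. The chosen $k$ then exceeds $m$, so the conjecture is right about $s_m$. The only ineffective step is testing entailment from finite sets, which $\mathbf 0'$ decides. Q.E.D.

Together with Corollary 1, this shows that the degrees occurring as the least degree of an *AE* learner for an unrestricted problem are exactly the degrees $\le\mathbf 0'$.

PROPOSITION 2. *If $V$ is tame and $U(L)\in[AE]$, then $U(L)\in[AEe]$.*

*Proof.* By Lemma e with $\Gamma$ empty, the entailment tests above reduce effectively to satisfiability tests for $\exists^*\forall^*$ sentences. Replace constants by existentially quantified variables. Since $V$ is tame, the sentences then belong to one of three classes:

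- $\exists^*\forall^*$ sentences without function symbols, with identity allowed (Bernays, Schönfinkel and Ramsey);
- sentences with monadic predicates and unary functions, without identity (Löb and Gurevich);
- sentences with monadic predicates, one unary function and identity (Rabin).

Satisfiability is decidable in each class (Börger, Grädel and Gurevich 1997, chs. 6–7). Q.E.D.

COROLLARY 2. *There is an unrestricted problem over $V$ in $[EA]-[AEe]$ iff $V$ is wild. The same holds for $[AE]-[AEe]$.*

Kelly and Glymour's Proposition 8 shows that languages with monadic predicates, unary functions and no identity have *AE* solvable unrestricted problems. Their Open Question 2 asks whether the learner can be effective. By Proposition 2 it can, although they expected otherwise.

Next we show that the degrees $\mathbf 0^{(\alpha)}$ in Corollary 1 are as high as *EA* learning can go.

PROPOSITION 3. *If $\Gamma$ is r.e. and $\langle\mathrm{Mod}(\Gamma),L\rangle\in[EA]$, then a hyperarithmetic learner EA solves this problem.*

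We use two standard theorems.

- *Separation* (Louveau 1980). If one $\Sigma^1_1$ subset of Baire space is included in an $F_\sigma$ set disjoint from another $\Sigma^1_1$ set, then the $F_\sigma$ set can be taken to be the union of the path sets of a hyperarithmetic sequence of trees.
- *Selection* (Moschovakis 1980, §4D). If $P(i,x)$ is $\Pi^1_1$ and has a hyperarithmetic solution $x$ for each number $i$, then it has a hyperarithmetic sequence of solutions.

*Proof.* Let $\mathcal E$ be the set of environments for models of $\Gamma$. An environment determines the theory of its structure, because every element is the value of a variable. Let $\mathcal E_i$ consist of the environments in $\mathcal E$ whose $L$-theory is $W_i\cap L$. Both $\mathcal E_i$ and $\mathcal E-\mathcal E_i$ are $\Sigma^1_1$, uniformly in $i$.

Let $f$ *EA* solve the problem. Each true $L$-theory is then r.e., so the $\mathcal E_i$ cover $\mathcal E$. The $F_\sigma$ set
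$$\{e:\mathrm{Cn}_L(f(e_n))=W_i\cap L\text{ for almost all }n\}$$
includes $\mathcal E_i$ and misses $\mathcal E-\mathcal E_i$. That a given sequence of trees separates these two sets is a $\Pi^1_1$ condition. So separation and selection give a hyperarithmetic family of trees $T_{i,c}$ such that, for $e\in\mathcal E$, we have $e\in\mathcal E_i$ iff $e$ is a path through some $T_{i,c}$.

On input $\sigma$, find the first of the first $|\sigma|$ pairs $(i,c)$ with $\sigma\in T_{i,c}$, and conjecture $W_i\cap L$. If there is none, conjecture $\emptyset$. On $e\in\mathcal E$ the search stabilizes at the first tree having $e$ as a path, and that conjecture is correct. Q.E.D.

The last positive result is a converse to Theorem 1(1). Once the halting problem is available, the only further resource an *EA* learner needs is a sufficiently fast-growing function.

PROPOSITION 4. *If $U(L)\in[EA]$, there is a recursive tree $T$ such that, for all $A\ge_T\mathbf 0'$, $U(L)\in[EA]^A$ iff $A$ bounds $T$.*

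*Proof.* Let $\Omega\subseteq2^\omega$ be the $\Pi^0_1$ class of satisfiable truth assignments to the atomic formulas. Given $x\in\Omega$, realize it in a structure and pass to the substructure generated by the values of the variables. Reassigning the $j$th variable to the value of the $j$th term yields an environment $e^x$ for this substructure, uniformly recursive in $x$. Let $\mathrm{Th}(x)$ be its $L$-theory. Any environment for a structure $R$ records some $x\in\Omega$ with $\mathrm{Th}(x)=\mathrm{Th}_L(R)$.

Put $H_i=\{x\in\Omega:\mathrm{Th}(x)=W_i\cap L\}$. These sets cover $\Omega$, since the problem is *EA* solvable. They are uniformly $\Pi^0_2$. Indeed, with $v$ as in Lemma e, a point $x\in\Omega$ lies in $H_i$ iff for each $s\in L$ there are infinitely many $m$ at which $v(e^x_m,s)$ agrees with the stage-$m$ approximation to "$s\in W_i$". So we can write
$$H_i=\{x:\forall n\,\exists m\ \rho(i,n,x|m)\},$$
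where $\rho$ is recursive and $\rho(i,n,y)$ implies $|y|>n$. For $x\in H_i$, let $m(i,x,n)$ be the least witness.

Let $T$ consist of the empty sequence and the sequences $(i,y_0,\dots,y_{k-1})$ in which the binary words $y_n$ are pairwise comparable, and $\rho(i,n,\cdot)$ holds of $y_n$ but of no proper initial segment of it. Number the words in order of length. The paths through $T$ correspond to the pairs $(i,x)$ with $x\in H_i$. Thus $A$ bounds $T$ iff it computes a function $D$ such that, whenever $x\in H_i$, we have $m(i,x,n)\le D(n)$ for almost all $n$.

Given such a $D$, the sets
$$\{x:\forall n\ \exists m\le D(n)+c\ \ \rho(i,n,x|m)\}$$
are uniformly $\Pi^0_1(A)$, and their union over $c$ is $H_i$. On input $\sigma$, conjecture $W_i\cap L$ for the first $(i,c)$ whose set has not excluded the data within $|\sigma|$ steps. This $A$-effective learner stabilizes on the first such set containing $x$, so it *EA* solves $U(L)$.

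Conversely, let an $A$-effective $f$ *EA* solve $U(L)$, with $A\ge_T\mathbf 0'$. The sets
$$\{x\in\Omega:\forall m\ge c\ \ \mathrm{Cn}_L(f(e^x_m))=W_i\cap L\}$$
are uniformly $\Pi^0_1(A)$, because $A$ decides membership in r.e. sets. Their union over $c$ is $H_i$. By compactness, a search recursive in $A$ finds a bound $D_{i,c}(n)$ for $m(i,x,n)$ on each of them. Take $D(n)=\max_{i,c\le n}D_{i,c}(n)$. Q.E.D.

### 4.2. Negative Results

Kelly and Glymour's Open Question 1 asks whether, in every vocabulary, an effective learner can *AE* converge to the universal truths. Proposition 2 says yes for tame vocabularies. The next result says no for all the others.

PROPOSITION 5. *Let $L$ be the set of all universal sentences of a wild vocabulary. Then $U(L)\in[AE]^A$ iff $A\ge_T\mathbf 0'$.*

*Proof.* The problem is in $[AE]$ by Kelly and Glymour's Proposition 4, so our Proposition 1 gives sufficiency. If $f$ *AE* solves $U(L)$ and $L'\subseteq L$ is recursive, then $\sigma\mapsto\mathrm{Cn}_{L'}(f(\sigma))$ *AE* solves $U(L')$, with indices computable from those of $f$. Take $L'$ from Corollary 1 with $\mathbf a=\mathbf b=\mathbf 0'$. Q.E.D.

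Lemma e and the learner of Proposition 1 provide a syntactic criterion for membership of $U(L)$ in $[AE]$. None of the other three classes has even a hyperarithmetic criterion.

PROPOSITION 6. *Fix a wild vocabulary. For each of $[EA]$, $[EAe]$ and $[AEe]$, the indices of languages $L$ of universal sentences with $U(L)$ in that class form a $\Pi^1_1$-complete set.*

*Proof.* That a given learner solves $U(L)$ is a $\Pi^1_1$ condition. Existential quantification over recursive functions preserves $\Pi^1_1$. By Kleene's theorem, so does existential quantification over hyperarithmetic functions (Moschovakis 1980, §4D). With Proposition 3, this gives the upper bounds.

For hardness, take a recursive tree $T_1$. Let $S=T$ consist of the sequences whose entries in even positions form a member of $T_1$, and apply Theorem 1.

If $T_1$ has no path, every oracle bounds $T$, so $U(L)$ lies in all three classes. If $T_1$ has a path, the odd positions are unconstrained along it, so no oracle bounds $T$. Then $U(L)$ lies in none of the three. Finally, well-foundedness of recursive trees is $\Pi^1_1$-complete. Q.E.D.

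Kelly and Glymour also asked whether effective solvability of $U(L)$ implies that the consistency problem for $L$ is decidable.

PROPOSITION 7. *There is a language $L$ of universal sentences with $U(L)\in[EAe]$ for which satisfiability is undecidable.*

*Proof.* Use identity, two unary functions and a constant $c$. In the proof of Theorem 1, add $O(c)$ to $\theta$ and let $c$ denote the origin of $M_Z$. The argument is unchanged. Let $S=T$ contain only the empty sequence. Then $U(L)\in[EAe]$, while by Lemma b the sentence $b_{(i)}$ is satisfiable iff $i\notin B$. Q.E.D.

## 5. Variations and Summary

**5.1. Remaining Questions.** We have not determined which tame vocabularies separate $[EA]$ from $[EAe]$. Nor have we described every set of oracles that *AE* solves an unrestricted problem. Theorem 1 realizes each set of the form "$A$ bounds $S$ or $A\ge_T\mathbf 0'$", and it would be good to know whether there are others.

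**5.2. Summary.** The two criteria of convergence differ only in the order of two quantifiers. For axiomatized problems, the worst case of one costs a single Turing jump, while the other ranges through the whole hyperarithmetic hierarchy. Both extremes are reached by an inquirer who assumes nothing about the world and entertains only refutable hypotheses.
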